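\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E\,}
\newcommand{\RR}{\mathbf R}
\newcommand{\ZZ}{\mathbf Z}
\newcommand{\Id}{\mathbb I}
\newcommand{\KK}{\mathcal K}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[Estimates for the smallest singular value]
{Estimates for the smallest singular value of sparse and heavy-tailed
random matrices under Feller's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be an $n\times n$ matrix whose entries are independent copies of a real
random variable $X$, and let $M(s)=\EE\min\{\wt X^2/s^2,1\}$, where $\wt X$ is the
symmetrization of $X$. Suppose that $\wt X$ satisfies Feller's condition for
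$s\ge\tau$ and that $nM(\tau)\ge C\log n$. Define $b$ by $nM(b)=1$. We prove that
$$\PP\big(s_n(A)\le\varepsilon b/n\big)\le C\varepsilon+Ce^{-cnM(\tau)},$$
and that $b/n$ is the exact order of the smallest singular value $s_n(A)$. The
constants depend only on the constant in Feller's condition. For sparse matrices of
density $p\ge C\log n/n$, built from a fixed law with finite positive variance, this
gives the order $\sqrt{p/n}$ and removes the loss in the estimate of Basak and
Rudelson (2017). For a fixed law with tails of order $s^{-\alpha}$, $0<\alpha<2$, it
gives the order $n^{1/\alpha-1}$ with an exponentially small remainder.
\end{abstract}

\keywords{concentration functions, the Littlewood--Offord problem, smallest singular
value, sparse random matrices, heavy tails}
\subjclass{Primary 60B20; secondary 60E15, 60G50}

\maketitle

\section{Introduction}

Let $X,X_1,X_2,\ldots$ be independent identically distributed real random variables,
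and let $A$ be an $n\times n$ matrix, $n\ge2$, whose entries are independent copies
of~$X$. Denote its singular values by $s_1(A)\ge\dots\ge s_n(A)$. The distance from a
column of $A$ to a hyperplane containing the other columns is the modulus of a
weighted sum $\sum_k a_kX_k$. Lower bounds for $s_n(A)$ therefore rest on upper bounds
for the concentration function
$$Q(F_a,\lambda)=\sup_{x\in\RR}F_a\{[x,x+\lambda]\}$$
of the distribution $F_a$ of this sum. Put $\wt X=X_1-X_2$ and, for $s>0$,
$$V(s)=s^{-2}\,\EE\wt X^2\,\mathbf 1\{|\wt X|\le s\},\qquad
M(s)=V(s)+\PP(|\wt X|>s).$$
The function $M$ was used by Ess\'een \cite{Es68} to sharpen the Kolmogorov--Rogozin
inequality. Our purpose is to show that, under a classical regularity condition, it
determines the order of $s_n(A)$.

The letters $c,C$ stand for positive constants which may change from place to place.
Unless something else is said, they depend only on the parameter $\beta$ of
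condition \eqref{F} below. The relation $f\ll g$ means $f\le Cg$, and $f\asymp g$
means $f\ll g\ll f$. By $\|\cdot\|$ we denote the Euclidean or the operator norm, and
by $\|\cdot\|_{HS}$ the Hilbert--Schmidt norm. We shall use Ess\'een's inequality
\cite{Es66}: for any distribution $F$ with characteristic function $\widehat F$,
\begin{equation}\label{Ess}
Q(F,\lambda)\ll\lambda\int_0^{1/\lambda}|\widehat F(t)|\,dt,\qquad\lambda>0.
\end{equation}

Motivated by random matrices, Eliseeva and Zaitsev \cite[Corollary 4]{EZ} brought the
function $M$ into the arithmetic bounds of the Littlewood--Offord problem.

\begin{proposition}\label{pEZ}
Let $\alpha,D>0$, $0<\gamma<1$, and let $a\in\RR^n\setminus\{0\}$ satisfy
$\operatorname{dist}(ta,\ZZ^n)\ge\min\{\gamma t\|a\|,\alpha\}$ for $0\le t\le D$.
Then, with absolute constants,
$$Q(F_a,\tau/D)\ll\frac1{\gamma D\|a\|\sqrt{M(\tau)}}+e^{-c\alpha^2M(\tau)},
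\qquad\tau>0.$$
\end{proposition}

This estimate needs no moments, and it remains meaningful when $X$ vanishes with
probability close to one. The known estimates for $s_n(A)$ are more restrictive in both
respects. The next one was proved by Rudelson and Vershynin \cite{RV08} for centered
subgaussian entries and by Rebrova and Tikhomirov \cite{RT} for centered entries with
finite variance. As stated, it is a special case of a theorem of Livshyts, Tikhomirov
and Vershynin \cite{LTV}.

\begin{proposition}\label{pRV}
If $X$ has finite positive variance, then, with constants depending on its law,
$$\PP\big(s_n(A)\le\varepsilon/\sqrt n\big)\le C\varepsilon+Ce^{-cn},
\qquad\varepsilon\ge0.$$
\end{proposition}

Let $\chi_p$ equal $1$ with probability $p$ and $0$ otherwise. Basak and Rudelson
\cite[Corollary 1.8]{BR} obtained the following sparse analogue, in which they also
allow a diagonal shift.

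\begin{proposition}\label{pBR}
Let $X=\chi_p\,\xi$, where $\xi$ is independent of $\chi_p$, centered, subgaussian and
of unit variance. With constants depending on the law of $\xi$, for $p\ge C\log n/n$
and $\varepsilon\ge0$,
\begin{equation}\label{BR}
\PP\Big(s_n(A)\le\varepsilon\exp\Big(-C\,\frac{\log(1/p)}{\log(np)}\Big)
\sqrt{p/n}\Big)\le C\varepsilon+e^{-cnp}.
\end{equation}
\end{proposition}

The exponential factor in \eqref{BR} tends to zero when $np=n^{o(1)}$, and for
$np\asymp\log n$ it has the form $n^{-C/\log\log n}$. Litvak and Tikhomirov \cite{LT}
found the asymptotics of the singularity probability of sparse Bernoulli matrices, but
not the order of $s_n(A)$ in this range. The limit law of $s_n(A)$ was found by Che and
Lopatto \cite{CL} when $np$ grows as a power of~$n$. For infinite variance, Louvaris
\cite{Lo} found the limit law of $n^{1-1/\alpha}s_n(A)$ for a class of perturbed
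$\alpha$-stable laws, with $\alpha$ outside a countable set. Such limit theorems do not
control exponentially small probabilities. Tall matrices with stable tails, for which
the order is different, were studied by Han \cite{Han}.

We shall assume that, for some $\tau>0$ and $0<\beta\le2$,
\begin{equation}\label{F}
2\,V(s)\ge\beta\,M(s)\qquad\hbox{for all }s\ge\tau.
\end{equation}
Thus the tail term of $M$ is at most a fixed multiple of its quadratic term. This is
Feller's condition \cite{Fe} for the stochastic compactness of normalized sums of
copies of $\wt X$. It holds, with some $\tau$ and $\beta$, for each law in the domain
of attraction of a normal or stable law. Put
\begin{equation}\label{db}
d=nM(\tau)\quad\hbox{and, if $d\ge1$, define $b\ge\tau$ by}\quad nM(b)=1.
\end{equation}
We shall see that $b$ exists and is unique. In our main result the law of $X$ may
depend on~$n$, and it need not be centered.

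\begin{theorem}\label{t1}
Let condition \eqref{F} hold. There exist $C_0,C,c>0$, depending only on $\beta$, such
that if $d\ge C_0\log n$, then
\begin{equation}\label{main}
\PP\big(s_n(A)\le\varepsilon\,b/n\big)\le C\varepsilon+Ce^{-cd},
\qquad\varepsilon\ge0.
\end{equation}
\end{theorem}

For a fixed non-degenerate law satisfying \eqref{F}, the number $d$ is proportional to
$n$, and the remainder in \eqref{main} is exponentially small. For bounded entries the
variance is the only parameter left.

\begin{corollary}\label{c1}
There exist absolute constants $C,c>0$ such that if $|X|\le1$ and
$\sigma^2=\operatorname{Var}X\ge C\log n/n$, then
$$\PP\big(s_n(A)\le\varepsilon\sigma/\sqrt n\big)\le C\varepsilon+Ce^{-cn\sigma^2},
\qquad\varepsilon\ge0.$$
\end{corollary}

This includes Bernoulli matrices, where $X=\chi_p$ and $\sigma^2=p(1-p)$. Sparsity and
heavy tails may also occur together.

\begin{corollary}\label{c2}
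Let $X=\chi_p\,\xi$, where $\xi$ is independent of $\chi_p$. Suppose that either $\xi$
has finite positive variance and $\alpha=2$, or $0<\alpha<2$ and
$s^\alpha\,\PP(|\xi|>s)$ stays between two positive constants for large $s$. Then, with
constants depending only on the law of $\xi$, for $C\log n/n\le p\le1$,
$$\PP\big(s_n(A)\le\varepsilon\,(np)^{1/\alpha}/n\big)\le C\varepsilon+Ce^{-cnp},
\qquad\varepsilon\ge0.$$
\end{corollary}

For $\alpha=2$, Corollary \ref{c2} contains Proposition \ref{pRV}, and it removes both
the exponential factor and the subgaussian assumption from Proposition \ref{pBR}. For
$p=1$ it extends Proposition \ref{pRV} to every tail index $\alpha\in(0,2)$.

The second result shows that the scale $b/n$ is exact for each law under consideration.
It also gives the order of the intermediate singular values.

\begin{theorem}\label{t2}
Let the conditions of Theorem\/ $\ref{t1}$ hold, and let $\nu(t)$ be the number of
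singular values of $A$ in $[0,tb/n]$. Then, for $1\le t\le n$,
$$\PP\big(ct\le\nu(t)\le Ct\big)\ge1-Ce^{-ct}.$$
In particular, $\PP\big(s_n(A)>tb/n\big)\le Ce^{-ct}$ for these $t$.
\end{theorem}

For dense matrices with finite variance, estimates of intermediate singular values were
obtained under various assumptions by Szarek \cite{Sz}, Wei \cite{Wei}, Nguyen
\cite{Ng}, and Polavarapu and Fernandez \cite{PF}. Some of them have faster decay in
$t$.

The linear term in \eqref{main} is attained by Gaussian matrices. The form of the
remainder is attained for $X=\chi_p$, $p\le1/2$, because a column vanishes with
probability $(1-p)^n$. Condition \eqref{F} cannot simply be omitted. Indeed, let $X$ be
the sum of a random sign and an independent copy of $n^2\chi_{2/n}$. Then
$nM(1)\asymp n$ and $b\asymp n^2$, whereas with probability tending to one some column
has no large entry, so that $s_n(A)\le\sqrt n$. We do not optimize $C_0$, and so the
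critical window $np\sim\log n$ is not covered.

The main new step of the proof is Lemmas \ref{lA}--\ref{lW}. There a second moment
bound for principal minors shows that the diagonals of the resolvents of $AA^T$ and
$A^TA$ are evenly spread, with constants which do not deteriorate from one scale to the
next. As a result, the normal vector to $n-1$ columns has a positive proportion of
coordinates of order $n^{-1/2}$. Nets, which cause the loss in \eqref{BR}, are needed
only for a rough bound on its profile and for its arithmetic structure.

Several ideas come from earlier work. The use of $M$ together with H\"older's
inequality and infinitely divisible laws follows \cite{Es68} and \cite{EZ}. Descent
over scales for resolvents is familiar from local laws, see \cite{ESY}. The use of the
Brascamp--Lieb inequality for small ball probabilities follows \cite{Ba} and
\cite{RV15}. Profiles of kernel vectors were studied in \cite{BR} and \cite{LT}, and
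unwanted columns are projected out as in \cite{RV16}. Lemma \ref{lD} adapts the random
rounding and lattice counting of \cite{Li}, \cite{Ti} and \cite{LTV}. Estimate
\eqref{joint} is in the spirit of the negative correlation inequalities of \cite{CJMS}.

\section{Proofs}

We begin with notation and eight lemmas, in all of which the conditions of
Theorem~\ref{t1} are assumed. The constant $C_0$ is chosen last. Since
$n\ge d\ge C_0\log n$, both $n$ and $d$ may be taken large, and fixed powers of $n$ may
be absorbed in $e^{-cd}$.

The function $M$ is locally absolutely continuous, and $sM'(s)=-2V(s)$ almost
everywhere. By \eqref{F}, $s^\beta M(s)$ does not increase on $[\tau,\infty)$. Hence $b$
in \eqref{db} exists and is unique. Dividing $X$ by $b$, we assume that $b=1$. Put
$$\Lambda=1/\tau,\qquad\Psi(\lambda)=nM(1/\lambda)=n\,\EE\min\{\lambda^2\wt X^2,1\}.$$
The function $\Psi$ does not decrease, $\Psi(\Lambda)=d$, and
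$\Psi(\lambda)\le\max\{1,\lambda^2\}$. In particular, $\Lambda\ge\sqrt d$. Moreover,
$\Psi(\lambda)\ge\lambda^\beta$ on $[1,\Lambda]$, and
\begin{equation}\label{Psi}
\Psi(\lambda)\ge\min\{\lambda^\beta,d\},\qquad nM(\lambda)\le\lambda^{-\beta}
\qquad\hbox{for }\lambda\ge1.
\end{equation}

Let $\psi(t)=\EE(1-\cos t\wt X)$. For a vector $x$ with at most $n$ coordinates put
$\Phi(x)=\sum_j\psi(x_j)$. The letter $W$ will denote a vector of at most $n$
independent copies of $X$. Since $|\EE e^{itX}|^2=1-\psi(t)$ and
$n\psi(t)\le2\Psi(|t|)$, we have
\begin{equation}\label{Phi}
\begin{gathered}
|\EE e^{i\langle x,W\rangle}|\le e^{-\Phi(x)/2},\qquad
\Phi(x)\le2+2\|x\|^2/n,\\
\Phi(x+y)\le2\Phi(x)+2\Phi(y).
\end{gathered}
\end{equation}
As $1-\cos u\ge u^2/3$ for $|u|\le1$, condition \eqref{F} gives
\begin{equation}\label{low}
n\psi(t)\ge\beta\,\Psi(|t|)/6,\qquad|t|\le\Lambda.
\end{equation}

Let $\mu$ be a median of $X$, let $\mathbf e=(1,\dots,1)$, and let $\wt W$ be the
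difference of two independent copies of $W$. For $u\ge1$ and any symmetric matrix
$H\ge0$,
\begin{equation}\label{trunc}
\begin{gathered}
\PP\big(\langle H\wt W,\wt W\rangle>u^2\tr H/n\big)\le u^{-\beta},\\
\PP\big(\|W-\mu\mathbf e\|>u\big)\le2u^{-\beta}.
\end{gathered}
\end{equation}
Indeed, truncation of the coordinates at the level $u$ and Markov's inequality bound
the first probability by $nM(u)$. They bound the second by
$n\,\EE\min\{(X-\mu)^2/u^2,1\}\le2nM(u)$, because $\PP(|X-\mu|>s)\le2\PP(|\wt X|>s)$.

We shall use three known facts.

(i) \emph{The Brascamp--Lieb inequality.} Let $u_i$ be unit vectors and $p_i>0$, with
$\sum p_iu_iu_i^T\le\Id$, where $\Id$ is the identity matrix. If $g$ is a standard
Gaussian vector and $f_i\ge0$, then
$\EE\prod f_i(\langle g,u_i\rangle)^{p_i}\le\prod(\EE f_i(g_1))^{p_i}$. When the sum
equals $\Id$, this is Ball's form of the inequality \cite{Ba}. The general case follows
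by adding vectors with $f_i\equiv1$.

(ii) \emph{Projections} \cite[Corollary 1.4]{RV15}. Suppose that a random vector $U$
has independent coordinates and $\sup_x\PP(|U_i-x|\le t)\le p$ for all $i$. If $\Pi$ is
an orthogonal projection of rank $m$, then $\PP(\|\Pi U\|\le t\sqrt m)\le(Cp)^m$ with
an absolute constant $C$.

(iii) \emph{Random rounding} \cite{Li}. Given a matrix $T$, a vector $x$ and
$\Delta>0$, one can round each coordinate of $x$ up or down to $\Delta\ZZ$ so that the
resulting vector $y$ satisfies $\|T(x-y)\|\le\Delta\|T\|_{HS}$. To see this, round
independently and without bias, and compute the second moment.

\medskip
Let $H$ be a symmetric matrix of order at most $n$ with $0\le H\le\Id$. We call it
\emph{$(\theta,r)$-spread} if at least $\theta n$ of its diagonal entries are not less
than $r/n$. The first two lemmas give an inequality of Ess\'een's type for such
matrices.

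\begin{lemma}\label{lL}
For $\lambda,\kappa>0$, the set
$\{t\in[-\lambda,\lambda]:n\psi(t)\le\kappa\Psi(\lambda)\}$ has measure at most
$C\lambda\sqrt\kappa$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $\rho$ be the probability measure whose density with respect to the law of $\wt X$
is proportional to $\min\{\lambda^2x^2,1\}$. Then
$$\frac{n\psi(t)}{\Psi(\lambda)}=\int f(t,x)\,\rho\{dx\},\qquad
f(t,x)=\frac{1-\cos tx}{\min\{\lambda^2x^2,1\}}.$$
For $x\ne0$, the set $\{|t|\le\lambda:f(t,x)\le2\kappa\}$ has measure at most
$C\lambda\sqrt\kappa$. If $\lambda|x|\le1$, this follows from
$f\ge t^2/(3\lambda^2)$. If $\lambda|x|>1$, it holds because $tx$ must lie within
$C\sqrt\kappa$ of $2\pi\ZZ$. For each $t$ in the set of the lemma, Markov's inequality
gives $\rho\{x:f(t,x)\le2\kappa\}\ge1/2$. Fubini's theorem completes the proof.
\end{proof}

\begin{lemma}\label{lE}
Let $H$ be $(\theta,r)$-spread, and let $Z$ be a centered Gaussian vector with
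covariance $H$. For all $a,\lambda>0$ and all vectors $z$, with an absolute $c$,
\begin{align}
\EE\exp\Big(-\frac a2\,\Phi\big(z+\lambda\sqrt{n/r}\,Z\big)\Big)
&\le\exp\big(-c\,\theta\min\{r,a\Psi(\lambda)\}\big),\label{E1}\\
\PP\Big(\langle HW,W\rangle\le\frac r{\lambda^2n}\Big)
&\le2\exp\big(-c\,\theta\min\{r,\Psi(\lambda)\}\big).\label{E2}
\end{align}
\end{lemma}

\begin{proof}
The function $e^{-a\Phi/2}$ is the characteristic function of a symmetric compound
Poisson vector $U$. The left-hand side of \eqref{E1} equals
$\EE e^{i\langle z,U\rangle}\exp(-\lambda^2n\langle HU,U\rangle/(2r))$, so it is
largest for $z=0$.

Let $J=\{i:H_{ii}\ge r/n\}$, and let $u_i$, $i\in J$, be the normalized columns of
$H^{1/2}$. Then $\sum_{i\in J}(r/n)u_iu_i^T\le H\le\Id$, and we may write
$Z_i=\sqrt{H_{ii}}\,\langle g,u_i\rangle$. Drop the terms of $\Phi$ with $i\notin J$.
By (i), the expectation is at most
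$$\prod_{i\in J}\Big(\EE\exp\Big(-\frac{an}{2r}\,\psi(\lambda_ig_1)\Big)\Big)^{r/n},
\qquad\lambda_i=\lambda\sqrt{nH_{ii}/r}\ge\lambda.$$
By Lemma \ref{lL}, $n\psi(\lambda_ig_1)\ge c\,\Psi(\lambda)$ with probability at least
$c$. Each of the last expectations is therefore at most
$\exp(-c\min\{1,a\Psi(\lambda)/r\})$. This proves \eqref{E1}. Inequality \eqref{E2}
follows from Markov's inequality, the identity
$\exp(-s^2\langle HW,W\rangle/2)=\mathbf E_Z\,e^{is\langle Z,W\rangle}$, \eqref{Phi}
and \eqref{E1} with $a=1$.
\end{proof}

One case will be used repeatedly. If $k\ge1$ and $H$ is $(1/4,\sqrt k)$-spread, then
the choice $\lambda=k^{1/4}$ and \eqref{Psi} give
\begin{equation}\label{q}
\EE e^{-\Phi(z+\sqrt nZ)/2}\le q(k),\qquad
\PP\big(n\langle HW,W\rangle\le1\big)\le q(k),
\end{equation}
where $q(k)=2\exp(-c\min\{k^{\beta/4},d\})$ with a fixed $c\le1$.

\medskip
We turn to resolvents. For a matrix $T$ and $k>0$, put
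$$R_k(T)=(\Id+n^2k^{-2}\,TT^T)^{-1}.$$
Let $W_1,\dots,W_n$ be the columns of $A$. Write $R_k=R_k(A)$ and $R_k'=R_k(A^T)$, and
let $R_k^S$ be the analogue of $R_k$ for $A$ with the columns indexed by $S$ deleted.
Set
$$N_k=\tr R_k=\tr R_k'=\sum_i\big(1+n^2s_i(A)^2/k^2\big)^{-1}.$$
The matrix $R_k(T)$ does not decrease in $k$, while $k^{-2}R_k(T)$ does not increase.
Also $R_k\le R_k^S\le\Id$, and the difference $R_k^S-R_k$ has rank at most $|S|$. Thus
$\tr R_k^S\le N_k+|S|$. For $S=\{1,\dots,m\}$ we have
\begin{equation}\label{det}
\det\,(R_k')_{SS}=\frac{\det R_k}{\det R_k^S}
=\prod_{j=1}^m\big(1+n^2k^{-2}\langle R_k^{\{1,\dots,j\}}W_j,W_j\rangle\big)^{-1}.
\end{equation}
The first equality is Jacobi's identity for the minors of an inverse, combined with
$\det(\Id+TT^T)=\det(\Id+T^TT)$. The second follows by restoring the columns one at a
time. In particular,
\begin{equation}\label{Schur}
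(R_k')_{jj}=\big(1+n^2k^{-2}\langle R_k^{\{j\}}W_j,W_j\rangle\big)^{-1},
\end{equation}
and the same formula holds for rectangular matrices. Let $\KK$ be the set of powers of
two in $[1,n/4]$.

\begin{lemma}\label{lA}
There exists $c_0\in(0,1)$ such that, for $k\in\KK$, with probability at least
$1-2e^{-k}$ both $R_k$ and $R_k'$ are $\big(1/2,\,c_0k^2/(N_k+k)\big)$-spread.
\end{lemma}

\begin{proof}
Since $A^T$ has the same law as $A$, it suffices to consider $R_k'$. Let
$u=(4e)^{1/\beta}$. Call an index $j$ low if
$$1/(R_k')_{jj}>3+2u^2n(N_k+2k)/k^2.$$
Take $S=\{1,\dots,2k\}$ and $\wt W_j=W_j-W_{j+k}$ for $j\le k$. The column $W_{j+k}$
enters $R_k^{\{j\}}$, whence
$n^2k^{-2}\langle R_k^{\{j\}}W_{j+k},W_{j+k}\rangle\le1$. By \eqref{Schur} and
$R_k^{\{j\}}\le R_k^S$,
$$1/(R_k')_{jj}\le3+2n^2k^{-2}\langle R_k^S\wt W_j,\wt W_j\rangle.$$
So if $j\le k$ is low, then $\langle R_k^S\wt W_j,\wt W_j\rangle>u^2\tr R_k^S/n$. Given
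the columns outside $S$, these $k$ events are independent. By \eqref{trunc} and
symmetry, any $k$ given indices are all low with probability at most $(4e)^{-k}$.

If at least $n/2$ indices are low, then a proportion at least $4^{-k}$ of all
$k$-element sets consist of low indices. By Markov's inequality, this has probability
at most $e^{-k}$. It remains to note that $n(N_k+k)/k^2\ge1$.
\end{proof}

\begin{lemma}\label{lB}
Let $0<\theta\le1$, $k\in\KK$ and $\sqrt k\le r\le k^2$. Let $\mathcal E$ be the event
that $R_k$ is $(\theta,r)$-spread and $R_l$ is $(1/2,\sqrt l)$-spread for all
$l\in\KK$, $l\ge k$. There exists $C_\theta\ge1$, depending only on $\theta$ and
$\beta$, with the following property. If $d\ge C_\theta\log n$, then on $\mathcal E$,
outside an event of probability at most $e^{-k}$,
$$\sum_{j\in U}(R_k')_{jj}\le k+C_\theta\sqrt{|U|/n}\;k^2/r
\qquad\hbox{for all }U\subset\{1,\dots,n\}.$$
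\end{lemma}

\begin{proof}
In this proof $C$ may depend on $\theta$. Define $\mathcal E_j$ in the same way as
$\mathcal E$, with $R_l^{\{1,\dots,j\}}$ in place of $R_l$ for all $l$. This event
contains $\mathcal E$ and depends only on $W_{j+1},\dots,W_n$. Put $h=k^2/r\ge1$ and
$$Y_j=n\big(1+n^2k^{-2}\langle R_k^{\{1,\dots,j\}}W_j,W_j\rangle\big)^{-1}\le n.$$
By monotonicity,
$Y_j\le l^2/\big(n\langle R_l^{\{1,\dots,j\}}W_j,W_j\rangle\big)$ for every $l\ge k$.
Fix $W_{j+1},\dots,W_n$ so that $\mathcal E_j$ holds. By \eqref{E2} and \eqref{q},
\begin{align*}
\PP(Y_j>\lambda^2h)&\le2\exp\big(-c\,\theta\min\{\sqrt k,\lambda^\beta,d\}\big),
&&\lambda\ge1,\\
\PP(Y_j>l^2)&\le q(l),&&l\in\KK,\ l\ge k.
\end{align*}
Use the first bound for values of $Y_j$ up to $k^2$, and the second for larger values.
The conditional expectation of $Y_j^2$ is then at most
$$Ch^2+2k^4\big(e^{-c\theta\sqrt k}+e^{-c\theta d}\big)
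+\sum_{l\in\KK}16\,l^4q(l)\le Ch^2.$$

Integrating \eqref{det} successively over $W_1,\dots,W_k$ and using symmetry, we get
$$\EE\mathbf 1_{\mathcal E}\sum_{|S|=k}\big(\det(R_k')_{SS}\big)^2
\le\frac{n^k}{k!}\Big(\frac{Ch}n\Big)^{2k}.$$
Outside an event of probability $e^{-k}$, the variable under the expectation is at most
$e^k$ times this bound. Then, on $\mathcal E$, the Cauchy--Schwarz inequality yields
$$k!\sum_{S\subset U,\,|S|=k}\det(R_k')_{SS}\le\big(Ch\sqrt{|U|/n}\,\big)^k$$
for all $U$. The left-hand side is the sum of the products $x_{i_1}\cdots x_{i_k}$ over
distinct indices, where $x_i\in[0,1]$ are the eigenvalues of $(R_k')_{UU}$. If
$\sum x_i\ge k$, summing over one index at a time shows that it is at least
$(\sum x_i-k)^k$. The lemma follows.
\end{proof}

\begin{lemma}\label{lW}
There exist $K\ge4$ and $c_1\in(0,1)$ with the following property. For $k\in\KK$, let
$\mathcal G_k$ be the event that, for all $l\in\KK$ with $l\ge k$, we have $N_l\le Kl$
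and both $R_l$ and $R_l'$ are $(1/2,c_1l)$-spread. Then
$\PP(\mathcal G_k^c)\ll e^{-k}$.
\end{lemma}

\begin{proof}
With the constants of Lemmas \ref{lA} and \ref{lB}, put
$$\theta=\big(c_0/(12\,C_{1/2})\big)^2,\qquad K=\max\{4,2C_\theta\},\qquad
c_1=c_0/(3K).$$
We may assume that $k\ge c_1^{-2}$. Note that $N_l\le n<Kl$ for $l>n/4$. Let
$\mathcal B_k$ be the event that $k$ is the largest power of two with $N_k>Kk$. On this
event $N_l\le2Kl$ for all powers of two $l\ge k$. By Lemma \ref{lA}, after removing an
event of probability at most $4e^{-k}$, the matrices $R_l$ and $R_l'$ are
$(1/2,c_1l)$-spread on $\mathcal B_k$ for all $l\in\KK$, $l\ge k$. Here
$c_1l\ge\sqrt l$.

Apply Lemma \ref{lB} with the parameters $1/2$ and $r=c_1k$, and take
$U=\{j:(R_k')_{jj}\ge Kk/(2n)\}$. Since $N_k>Kk$, we obtain
$$Kk/2\le\sum_{j\in U}(R_k')_{jj}\le k+3\,C_{1/2}\,c_0^{-1}\sqrt{|U|/n}\;Kk.$$
Hence $|U|\ge\theta n$, that is, $R_k'$ is $(\theta,Kk/2)$-spread. The point is that
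$\theta$ does not depend on $K$. Now apply Lemma \ref{lB} to $A^T$, with the parameters
$\theta$ and $r=Kk/2$ and with $U=\{1,\dots,n\}$. This gives
$N_k\le k+2C_\theta k/K\le2k$, which contradicts $N_k>Kk$.

Thus $\PP(\mathcal B_k)\le6e^{-k}$. To finish, sum this bound over the scales $l\ge k$
and apply Lemma \ref{lA} once more.
\end{proof}

Next we study a normal vector to $n-1$ columns. Let $B$ be the $(n-1)\times n$ matrix
with rows $W_2^T,\dots,W_n^T$. Denote its columns by $B_j$, and the submatrix with
columns indexed by $I$ by $B_I$. Call $B_j$ \emph{$u$-heavy} if
$\|B_j-\mu\mathbf e\|>u$. By \eqref{trunc}, for $u\ge1$ and an integer $\ell\ge1$,
\begin{equation}\label{heavy}
\PP(\hbox{at least $\ell$ columns are $u$-heavy})
\le\big(2en\,u^{-\beta}/\ell\big)^\ell.
\end{equation}
For $v\in\RR^n$, let $v_1^*\ge\dots\ge v_n^*$ be the moduli of its coordinates in
decreasing order.

\begin{lemma}\label{lP}
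There exists $\delta=\delta(\beta)\in(0,1/100)$ such that, with probability at least
$1-Ce^{-cd}$, for all $v\in\ker B$ and all powers of two $1\le m\le\delta n$,
\begin{equation}\label{step}
v_m^*\le(n/m)^{1+1/\beta}\,v_{2m}^*.
\end{equation}
\end{lemma}

\begin{proof}
For each such $m$ put
$$\ell=\lceil m/4\rceil,\qquad D=\min\{d,n/m\},\qquad\lambda=D^{1/\beta},$$
where $\lceil x\rceil$ is the least integer not less than $x$. Then
$d/4\le\ell D\le n$ and $\Psi(\lambda)\ge D$. By taking $\delta$ small and $C_0$ large,
we can make $D/\log(n/m)$ as large as we wish, uniformly in $m$. Let $\gamma>0$ be an
absolute constant, fixed below, and let $u_0=u_0(\beta)$ be large. By \eqref{heavy}, at
the cost of probability $Ce^{-cd}$, we may assume that at most $n/10$ columns are
$u_0$-heavy and that, for each $m$, fewer than $\ell$ columns are $e^{\gamma D}$-heavy.

Let $I,J$ be disjoint sets with $|I|=\ell$ and $|I\cup J|=2m$. Let $B'$ consist of the
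columns $B_j-\mu\mathbf e$ for which $j\notin I\cup J$ and $B_j$ is not $u_0$-heavy.
Since $\|B'\|_{HS}^2\le nu_0^2$, at most $n/16$ singular values of $B'$ exceed $4u_0$.
Consider the span of the corresponding left singular vectors, the vector $\mathbf e$,
the columns indexed by $J$, and the $u_0$-heavy columns outside $I$. Let $\Pi$ be the
orthogonal projection onto the complement of this span. Then $\Pi$ is independent of
$B_I$, and $\|\Pi B'\|\le4u_0$. Under our assumption on heavy columns, its rank is at
least $n/2$.

Condition on $\Pi$ of rank at least $n/2$. Such a projection is $(1/4,n/4)$-spread. Let
$Z$ be a centered Gaussian vector with covariance $\Pi$, and let $y\in\RR^I$ have all
$|y_j|\ge1$. By \eqref{Phi}, H\"older's inequality and \eqref{E1},
\begin{align*}
\EE e^{-2\lambda^2\|\Pi B_Iy\|^2}
&\le\EE\prod_{j\in I}e^{-\Phi(2\lambda y_jZ)/2}\\
&\le\prod_{j\in I}\big(\EE e^{-\ell\,\Phi(2\lambda y_jZ)/2}\big)^{1/\ell}
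\le e^{-4c_2\ell D},
\end{align*}
where $c_2$ is absolute. With $\rho=\sqrt{c_2\ell}/\lambda$ it follows that
$\PP(\|\Pi B_Iy\|\le\rho)\le e^{-2c_2\ell D}$.

Take $\gamma=c_2/2$ and $\Delta=1/\lceil2\lambda e^{\gamma D}/\sqrt{c_2}\,\rceil$.
Consider all triples $(I,J,y)$ with $y\in\Delta\ZZ^I$ and
$1\le|y_j|\le(2n/m)^{1+1/\beta}+1$. Their number is at most
$$\exp\big(\gamma\ell D+C\ell\log(n/m)\big)\le e^{c_2\ell D}.$$
At the further cost of probability $Ce^{-cd}$, we may therefore assume that
$\|\Pi B_Iy\|>\rho$ for all $m$ and all these triples.

Now we prove \eqref{step} by induction on $m$. There is nothing to prove if $v_m^*=0$,
so let $v_m^*=1$. Among the indices whose ranks in the decreasing order lie in
$(m/2,m]$, choose a set $I$ of $\ell$ indices whose columns are not
$e^{\gamma D}$-heavy. Let $J$ consist of the other indices of rank at most $2m$. For
$j\in I$ we have $1\le|v_j|\le(2n/m)^{1+1/\beta}$. This is trivial for $m=1$, and
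otherwise it is the induction hypothesis.

Since $\Pi\mathbf e=0$, we have $\|\Pi B_I\|_{HS}\le\sqrt\ell\,e^{\gamma D}$. By (iii),
the restriction $v_I$ can be rounded to one of the vectors $y$ above with
$\|\Pi B_I(v_I-y)\|\le\rho/2$. On the other hand, $Bv=0$ gives
$\Pi B_Iv_I=-\Pi B'v'$, where $v'$ is the restriction of $v$ to the indices of $B'$.
Therefore $\rho/2\le4u_0\sqrt n\,v_{2m}^*$, and
$1/v_{2m}^*\le C(n/m)^{1/2+1/\beta}$. This implies \eqref{step} if $\delta$ is small
enough.
\end{proof}

Let $m_0$ be the largest power of two not exceeding $\delta n$, and put
$v_\circ=v_{2m_0}^*$. Iterating \eqref{step}, we obtain
\begin{equation}\label{prof}
v_m^*\le\exp\big(C\log^2(2n/m)\big)\,v_\circ,\qquad1\le m\le n.
\end{equation}
In particular, $v_\circ>0$ if $v\ne0$, and $v_{m_0}^*\le Lv_\circ$ with a constant
$L=L(\beta)\ge1$.

\begin{lemma}\label{lD}
There exists $\kappa=\kappa(\beta)\in(0,1)$ such that, with probability at least
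$1-Ce^{-cd}$, each nonzero $v\in\ker B$ satisfies \eqref{prof} and
\begin{equation}\label{arith}
\Phi(tv/v_\circ)\ge\kappa\min\{t^\beta,d\},\qquad1\le t\le e^{\kappa d/4}.
\end{equation}
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\kappa$. Put $\ell=m_0/2>\delta n/4$. We
work on the event of Lemma \ref{lP}. By \eqref{heavy}, we may also assume that fewer
than $\ell$ columns are $u_1$-heavy, where $u_1$ is a large constant.

Let $v\in\ker B$ with $v_\circ=1$. Among the indices with ranks in $(m_0,2m_0]$, choose
a set $I$ of $\ell$ indices whose columns are not $u_1$-heavy. Put $x=v_I$, so that
$1\le|x_j|\le L$ and $\Phi(tv)\ge\Phi(tx)$. Recall that $\Lambda\ge\sqrt d\ge L$. By
\eqref{low},
$$\Phi(tx)\ge c_3t^\beta,\qquad1\le t\le\Lambda/L.$$
Let $\kappa\le c_3$. If \eqref{arith} fails, there is a least
$T\in[\Lambda/L,e^{\kappa d/4}]$ with $\Phi(Tx)\le\kappa d$. By its minimality,
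\begin{equation}\label{int}
\int_0^Te^{-\Phi(tx)/4}\,dt
\le1+\int_1^\infty e^{-c_3t^\beta/4}\,dt+Te^{-\kappa d/4}\ll1.
\end{equation}
Let $h$ be the power of two with $h\le T<2h$.

For each $I$, choose an orthogonal projection $\Pi_I$ of rank $\ell-2$ which depends
only on the columns outside $I$ and annihilates these columns and $\mathbf e$. Then
$\Pi_IB_Ix=0$. By (iii), $Tx$ can be rounded to $y\in\ZZ^I$ with
\begin{equation}\label{small}
\|\Pi_IB_Iy\|\le u_1\sqrt\ell.
\end{equation}
Since $\Phi\le4$ on $[-1,1]^I$, it follows from \eqref{Phi} and \eqref{int} that
\begin{equation}\label{net}
\max_j|y_j|\le3Lh,\quad\Phi(y)\le2\kappa d+8,\quad
\int_0^1e^{-\Phi(sy)/2}\,ds\le C/h.
\end{equation}

We count the integer vectors satisfying the non-random conditions \eqref{net}. The unit
cubes centered at them do not overlap and lie in $[-4Lh,4Lh]^I$. On these cubes
$\Phi\le4\kappa d+24\le5\kappa d$. As $4Lh\ge\Lambda$, at least half of the coordinates
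$z_j$ of each point of these cubes satisfy
$$n\psi(z_j)\le10\kappa dn/\ell\le(40\kappa/\delta)\,\Psi(4Lh).$$
By Lemma \ref{lL}, for small $\kappa$ the number of vectors is at most
$$2^\ell\,(8Lh)^\ell\,(C\sqrt\kappa)^{\ell/2}\le(C\kappa^{1/4}h)^\ell.$$

For each such $y$, the coordinates of $B_Iy$ are independent. By \eqref{Ess} and
\eqref{net}, each of them falls in a given interval of length $4u_1$ with probability
at most $C/h$. By (ii), the event \eqref{small} has probability at most
$(C/h)^{\ell-2}$. Summing over $y$, over $I$ and over the powers of two
$h\le e^{n/4}$, we obtain at most $2^ne^n(C\kappa^{1/4})^\ell$. This is less than
$e^{-n}$ if $\kappa$ is small enough.
\end{proof}

From now on, $v$ is a unit vector in $\ker B$, chosen as a measurable function of $B$,
and $\omega=1/(v_\circ\sqrt n)$. By itself, \eqref{prof} gives only
$\omega\le\exp(C\log^2n)$. Lemma \ref{lW} reduces this to a constant on average. Note
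that $R_k^{\{1\}}v=v$, whence
\begin{equation}\label{vv}
R_k(B^T)=R_k^{\{1\}}\ge vv^T,\qquad k>0.
\end{equation}

\begin{lemma}\label{lF}
There is an event $\mathcal S$, determined by $B$, on which \eqref{arith} holds, such
that $\PP(\mathcal S^c)\ll e^{-cd}$ and $\EE\omega^2\,\mathbf 1_{\mathcal S}\ll1$.
\end{lemma}

\begin{proof}
The matrix $R_k(B)$ is the Schur complement of the first diagonal entry in $R_k'$. So
it is obtained from the corresponding principal submatrix of $R_k'$ by subtracting a
non-negative matrix of rank at most one and norm at most one. At most $n/8$ diagonal
entries decrease by more than $8/n$ in this operation. Hence, for $k\in\KK$ larger than
a constant, $R_k(B)$ is $(1/4,\sqrt k)$-spread on $\mathcal G_k$.

Deleting the column $B_i$ replaces $R_k(B)$ by a larger matrix $H$, which is
independent of $B_i$. By \eqref{vv} and \eqref{Schur},
$nv_i^2\le k^2/(n\langle HB_i,B_i\rangle)$. Therefore \eqref{q} and Lemma \ref{lW} give
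$$\PP(nv_i^2>k^2)\ll q(k),\qquad k\in\KK.$$
Put $\Sigma_k=\sum_iv_i^2\,\mathbf 1\{nv_i^2>k^2\}$. Then
$$\EE\Sigma_k\ll\sum_{l\in\KK,\ l\ge k}l^2q(l)
\ll\exp\big(-c\min\{k^{\beta/4},d\}\big).$$
Let $k'$ be the least $k\in\KK$ with $\Sigma_k\le1/2$. It exists, since $\Sigma_k=0$
for $k\ge\sqrt n$. Let $\mathcal S$ be the intersection of the event of Lemma \ref{lD}
with $\{k'\le d^{4/\beta}\}$. By Markov's inequality, $\PP(\mathcal S^c)\ll e^{-cd}$
and
\begin{equation}\label{kp}
\PP\big(\mathcal S\cap\{k'>k\}\big)\ll\exp(-ck^{\beta/4}),\qquad k\in\KK.
\end{equation}

The coordinates with $1/4\le nv_i^2\le(k')^2$ contribute at least $1/4$ to $\|v\|^2$.
Hence $v_m^*\ge1/(2\sqrt n)$ for $m=\lceil n/(2k')^2\rceil$. On $\mathcal S$,
inequality \eqref{prof} now gives $\omega\le2\exp(C\log^2(2k'))$. Together with
\eqref{kp}, this proves the lemma.
\end{proof}

\emph{Proof of Theorem\/ $\ref{t1}$.} It suffices to consider $0<\varepsilon\le1$.
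Write $W=W_1$, $H_k=R_k^{\{1\}}$, $w=\sqrt n\,v$ and
$$\zeta=\langle W,w\rangle,\qquad
Y(k)=n(R_k')_{11}=\frac n{1+n^2k^{-2}\langle H_kW,W\rangle},\qquad Y=Y(1).$$
If $s_n(A)\le\varepsilon/n$, then $N_\varepsilon\ge1/2$. By symmetry, monotonicity in
$k$ and \eqref{vv},
\begin{equation}\label{red}
\PP\big(s_n(A)\le\varepsilon/n\big)\le2\,\EE Y(\varepsilon),\qquad
Y(\varepsilon)\le\min\{\varepsilon^2/\zeta^2,\,Y\}\le n.
\end{equation}
Furthermore, for $k\ge1$,
\begin{equation}\label{impl}
Y>k^2\quad\hbox{implies}\quad n\langle H_kW,W\rangle\le1.
\end{equation}

Let $k_*$ be the least $k\in\KK$ such that, for all $l\in\KK$ with $l\ge k$, the matrix
$H_l$ is $(1/2,\sqrt l)$-spread and $\tr H_l\le l^2$. Put $k_*=\infty$ if there is no
such $k$. This variable is determined by $B$. As $H_l\ge R_l$ and $\tr H_l\le N_l+1$,
Lemma \ref{lW} gives $\PP(k_*>k)\ll e^{-k}$ for $k\in\KK$. Put
$\mathcal S'=\mathcal S\cap\{k_*\le d\}$. By Lemma \ref{lF} and the Cauchy--Schwarz
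inequality,
\begin{equation}\label{good}
1-\PP(\mathcal S')\ll e^{-cd},\qquad
\EE\omega\,k_*^{24/\beta}\,\mathbf 1_{\mathcal S'}\ll1.
\end{equation}

Fix $B$ in $\mathcal S'$. Until the last step of the proof, probabilities are
conditional on~$B$. We claim that, for all $t>0$,
\begin{equation}\label{one}
\PP(|\zeta|\le t)\ll\omega t+e^{-cd},
\end{equation}
and that, for $k\in\KK$ with $k_*\le k\le d^{1/3}$,
\begin{equation}\label{joint}
\PP\big(|\zeta|\le t,\ Y>k^2\big)\ll\omega t\exp(-ck^{\beta/4})+e^{-cd}.
\end{equation}
By monotonicity in $t$, we may assume that $\omega t\ge e^{-\kappa d/4}$. Since
$w=v/(\omega v_\circ)$, inequality \eqref{arith} gives
\begin{equation}\label{aw}
\Phi(sw)\ge\kappa\min\{|s/\omega|^\beta,d\},\qquad\omega\le|s|\le1/t.
\end{equation}
Now \eqref{one} follows from \eqref{Ess}.

To prove \eqref{joint}, let $\varphi(x)=\int_{-1}^1(1-|u|)e^{iux}\,du$. This function
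is non-negative, and it exceeds $1/2$ on $[-1,1]$. Let $Z$ be a centered Gaussian
vector with covariance $H_k$. By \eqref{impl} and \eqref{Phi}, the left-hand side of
\eqref{joint} is at most
$$C\,\EE\varphi(\zeta/t)\,e^{-n\langle H_kW,W\rangle/2}
\le Ct\int_{-1/t}^{1/t}f(s)\,ds,$$
where $f(s)=\EE e^{-\Phi(sw+\sqrt nZ)/2}$. We have two bounds for $f$. First,
$f(s)\le q(k)$ by \eqref{q}. Second, \eqref{Phi} gives
$\Phi(sw+\sqrt nZ)\ge\Phi(sw)/2-2-2\|Z\|^2$, while
$\EE e^{\|Z\|^2/4}\le e^{\tr H_k/2}$ because $H_k\le\Id$. Therefore
$$f(s)\le\EE e^{-\Phi(sw+\sqrt nZ)/8}\le\exp\big(k^2-\Phi(sw)/16\big).$$
Use the first bound for $|s|\le\omega(32k^2/\kappa)^{1/\beta}$. For the remaining $s$,
the second bound, \eqref{aw} and $k^2\le d^{2/3}$ give
$f(s)\le\exp(-\kappa|s/\omega|^\beta/32)+e^{-\kappa d/32}$. Thus
$$t\int_{-1/t}^{1/t}f(s)\,ds\ll
\omega t\,\big(k^{2/\beta}q(k)+e^{-k^2/2}\big)+e^{-\kappa d/32},$$
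and \eqref{joint} is proved.

Next we show that, for all $y\ge1$ and $t>0$,
\begin{equation}\label{all}
\PP\big(|\zeta|\le t,\ Y>y\big)\ll\omega\,k_*^{24/\beta}\,t/y+e^{-cd}.
\end{equation}
For $y\le k_*^{24/\beta}$ this follows from \eqref{one}. For
$k_*^{24/\beta}<y\le d^{8/\beta}$, apply \eqref{joint} with the largest power of two
$k\le y^{\beta/24}$. For $y>d^{8/\beta}$, let $k$ be the largest element of $\KK$ not
exceeding $d^{4/\beta}$. Then $k\ge k_*$. Either $k^2\ge n$, and the event is empty, or
$k>d^{4/\beta}/2$, and its probability is at most $q(k)\ll e^{-cd}$ by \eqref{impl}
and \eqref{q}.

From \eqref{red}, \eqref{one} and \eqref{all} we obtain, on $\mathcal S'$,
\begin{align*}
\EE\big(Y(\varepsilon)\,|\,B\big)
&\le\int_0^n\PP\big(|\zeta|\le\varepsilon/\sqrt y,\ Y>y\big)\,dy\\
&\ll\omega\varepsilon\int_0^1\frac{dy}{y^{1/2}}
+\omega\varepsilon\,k_*^{24/\beta}\int_1^\infty\frac{dy}{y^{3/2}}+ne^{-cd}.
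\end{align*}
Finally, average over $B$, using \eqref{good} and the bound $Y(\varepsilon)\le n$
outside $\mathcal S'$. This gives $\EE Y(\varepsilon)\ll\varepsilon+ne^{-cd}$. Since
$d\ge C_0\log n$, the theorem follows from \eqref{red}. $\square$

\medskip
In the proofs of the corollaries we do not normalize $b$.

\emph{Proof of Corollary\/ $\ref{c1}$.} For $s\ge2$ we have
$M(s)=V(s)=2\sigma^2/s^2$. Thus \eqref{F} holds with $\tau=\beta=2$, and Theorem
\ref{t1} applies with $d=n\sigma^2/2$ and $b=\sigma\sqrt{2n}$. $\square$

\medskip
\emph{Proof of Corollary\/ $\ref{c2}$.} Here constants depend on the law of $\xi$. Let
$\eta$ be either $\xi$ or its symmetrization $\wt\xi$. Define $M_\eta$ and $V_\eta$ as
$M$ and $V$, with $\eta$ in place of $\wt X$. There exists $\tau$ such that
$M_\eta(s)\asymp V_\eta(s)\asymp s^{-\alpha}$ for $s\ge\tau$. For $\alpha=2$ this is
clear. For $\alpha<2$, the symmetrization inequalities give
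$\PP(|\eta|>s)\asymp s^{-\alpha}$ for large $s$. Hence $M_\eta(s)\ll s^{-\alpha}$ and,
for a small fixed $u>0$,
$$V_\eta(s)\ge u^2\,\PP(us<|\eta|\le s)\ge cs^{-\alpha}.$$
Now $M=2p(1-p)M_\xi+p^2M_{\wt\xi}$, and the same formula holds for $V$. So
$M(s)\asymp V(s)\asymp ps^{-\alpha}$ for $s\ge\tau$, uniformly in $p$. Therefore
\eqref{F} holds with $\beta$ independent of $p$, and Theorem \ref{t1} applies with
$d\asymp np$ and $b\asymp(np)^{1/\alpha}$. $\square$

\medskip
\emph{Proof of Theorem\/ $\ref{t2}$.} Let $b=1$ again, and put $\gamma=c_1/(16K)$ with
the constants of Lemma \ref{lW}. By increasing $C$, we may assume that $\gamma t\ge1$.
Choose $k\in\KK$ with $\gamma t/2<k\le\gamma t$. The event $\mathcal G_k$ has
probability at least $1-Ce^{-ct}$. On it, comparison with the power of two in $[t,2t)$
gives $N_t\le2Kt$. Hence $\nu(t)\le2N_t\le4Kt$.

The contribution to $N_k$ of a singular value exceeding $t/n$ is at most $2(k/t)^2$
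times its contribution to $N_t$. Since $R_k$ is $(1/2,c_1k)$-spread on $\mathcal G_k$,
$$c_1k/2\le N_k\le\nu(t)+2(k/t)^2N_t\le\nu(t)+c_1k/4.$$
Thus $\nu(t)\ge c_1k/4\ge ct$. $\square$

\begin{thebibliography}{99}

\bibitem{Ba} K. Ball, \emph{Volumes of sections of cubes and related problems}, Lecture
Notes in Math. \textbf{1376}, Springer, 1989, 251--260.

\bibitem{BR} A. Basak, M. Rudelson, \emph{Invertibility of sparse non-Hermitian
matrices}, Adv. Math. \textbf{310} (2017), 426--483.

\bibitem{CJMS} M. Campos, M. Jenssen, M. Michelen, J. Sahasrabudhe, \emph{The least
singular value of a random symmetric matrix}, Forum Math. Pi \textbf{12} (2024), e3.

\bibitem{CL} Z. Che, P. Lopatto, \emph{Universality of the least singular value for
sparse random matrices}, Electron. J. Probab. \textbf{24} (2019), paper 9.

\bibitem{EZ} Yu. S. Eliseeva, A. Yu. Zaitsev, \emph{Estimates for the concentration
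functions of weighted sums of independent random variables}, Theory Probab. Appl.
\textbf{57} (2013), 670--678.

\bibitem{ESY} L. Erd\H os, B. Schlein, H.-T. Yau, \emph{Wegner estimate and level
repulsion for Wigner random matrices}, Int. Math. Res. Not. (2010), 436--479.

\bibitem{Es66} C.-G. Ess\'een, \emph{On the Kolmogorov--Rogozin inequality for the
concentration function}, Z. Wahrsch. Verw. Geb. \textbf{5} (1966), 210--216.

\bibitem{Es68} C.-G. Ess\'een, \emph{On the concentration function of a sum of
independent random variables}, Z. Wahrsch. Verw. Geb. \textbf{9} (1968), 290--308.

\bibitem{Fe} W. Feller, \emph{On regular variation and local limit theorems}, Proc.
Fifth Berkeley Symp. Math. Statist. Probab., Vol. II, Part 1, 1967, 373--388.

\bibitem{Han} Y. Han, \emph{The smallest singular value for rectangular random matrices
with L\'evy entries}, arXiv:2412.06246.

\bibitem{LT} A. E. Litvak, K. Tikhomirov, \emph{Singularity of sparse Bernoulli
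matrices}, Duke Math. J. \textbf{171} (2022), 1135--1233.

\bibitem{Li} G. V. Livshyts, \emph{The smallest singular value of heavy-tailed not
necessarily i.i.d. random matrices via random rounding}, arXiv:1811.07038.

\bibitem{LTV} G. V. Livshyts, K. Tikhomirov, R. Vershynin, \emph{The smallest singular
value of inhomogeneous square random matrices}, Ann. Probab. \textbf{49} (2021),
1286--1309.

\bibitem{Lo} M. Louvaris, \emph{Universality of the least singular value and singular
vector delocalisation for L\'evy non-symmetric random matrices}, arXiv:2204.06399.

\bibitem{Ng} H. H. Nguyen, \emph{Random matrices: overcrowding estimates for the
spectrum}, J. Funct. Anal. \textbf{275} (2018), 2197--2224.

\bibitem{PF} A. R. Polavarapu, M. Fernandez V, \emph{Intermediate singular values of
random matrices under second-moment and anti-concentration assumptions},
arXiv:2608.30722.

\bibitem{RT} E. Rebrova, K. Tikhomirov, \emph{Coverings of random ellipsoids, and
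invertibility of matrices with i.i.d. heavy-tailed entries}, Israel J. Math.
\textbf{227} (2018), 507--544.

\bibitem{RV08} M. Rudelson, R. Vershynin, \emph{The Littlewood--Offord problem and
invertibility of random matrices}, Adv. Math. \textbf{218} (2008), 600--633.

\bibitem{RV15} M. Rudelson, R. Vershynin, \emph{Small ball probabilities for linear
images of high-dimensional distributions}, Int. Math. Res. Not. (2015), 9594--9617.

\bibitem{RV16} M. Rudelson, R. Vershynin, \emph{No-gaps delocalization for general
random matrices}, Geom. Funct. Anal. \textbf{26} (2016), 1716--1776.

\bibitem{Sz} S. J. Szarek, \emph{Condition numbers of random matrices}, J. Complexity
\textbf{7} (1991), 131--149.

\bibitem{Ti} K. Tikhomirov, \emph{Singularity of random Bernoulli matrices}, Ann. of
Math. \textbf{191} (2020), 593--634.

\bibitem{Wei} F. Wei, \emph{Upper bound for intermediate singular values of random
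matrices}, J. Math. Anal. Appl. \textbf{445} (2017), 1530--1547.

\end{thebibliography}

\end{document}
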